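# INPUT DATA COLLECTION AND SIMULATION: A SHORT PROOF OF THE BALANCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the optimality equations of Wang and Zhou (2023) for ranking and selection with separate budgets for input data collection and simulation. As in the original argument, the best design is unique, the simulation variances are positive, and every input distribution adds variance to at least one comparison with the best design. Two of the three equations are the equality case of the Cauchy–Schwarz inequality. The third holds because a differentiable function has only one tangent plane at a point. The proof gives existence, necessity, sufficiency, and uniqueness together. It uses no concavity lemma, Karush–Kuhn–Tucker (KKT) conditions, or duality theorem, and no derivative has to be computed.

## 1 INTRODUCTION

A comparison of designs by stochastic simulation is exposed to two errors. Input uncertainty (IU) arises because the input distributions are fitted to finitely many observations, and stochastic uncertainty (SU) arises because each design is simulated finitely many times. Reducing them usually takes different resources. A clinic that compares staffing plans, for example, needs staff hours to record arrival and treatment times, and computer hours to simulate the plans. Both activities can proceed at once, but the best use of either budget depends on how the other is spent.

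Wang and Zhou (2023) modeled this decision as the maximization of an approximate convergence rate of the probability of correct selection (PCS). Their main result, Theorem 2 of that paper, describes the optimal allocation by the "Local Balance", "Global Balance", and "IU Balance" equations. The proof imports the concavity of the rate functions from an earlier paper and forms the KKT system. It then eliminates the multipliers to obtain necessity and reconstructs them to obtain sufficiency.

In this paper, we prove the result from one inequality. For any positive weights, the Cauchy–Schwarz inequality identifies the allocation that minimizes the weighted sum of the comparison variances. These minimizers are exactly the positive allocations that satisfy Global Balance and IU Balance. Choosing the normalized weights for which the minimum is largest yields Local Balance, and the same inequality then shows that every other allocation is strictly worse.

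### 1.1 Literature Review

For ranking and selection (R&S) without IU, the Local and Global Balance equations go back to Glynn and Juneja (2004), who obtained them from the KKT conditions. Related equations govern best arm identification. There, Garivier and Kaufmann (2016) and Barrier et al. (2021) reduced the allocation problem to a scalar equation, while Qin and You (2023) kept the KKT multipliers in the optimality conditions. These works have one budget and no input data to allocate.

With IU, Wang and Zhou (2022) treated passively arriving data and proved the concavity lemma on which Wang and Zhou (2023) rely. The extended version, Wang and Zhou (2025), allows several input budgets. However, it replaces the joint problem by two successive problems, and its balance equations concern a fixed input allocation. The argument in Wang and Zhou (2023) is the only earlier proof of the joint result that we know.

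Our tools are classical. The square-root allocation is due to Neyman (1934), and its derivation by the Cauchy–Schwarz inequality to Stuart (1954). Chromy (1987) and Bethel (1989) handled several variance constraints by applying it to a weighted variance, with Lagrange multipliers as the weights. Seeking least favorable weights that equalize the risks is a standard idea of decision theory (Wald 1950). Dang et al. (2026, Proposition 1) recently combined this idea with the Cauchy–Schwarz inequality, through a saddle point, for disjoint groups under one budget. Our tangency step is the usual argument behind the envelope theorem (e.g., Milgrom and Segal 2002). The contribution here is to show that these ideas give a complete elementary proof for two budgets, where the comparisons share both the input data and the replications of the best design.

## 2 PROBLEM STATEMENT

There are $K\ge2$ designs and $S\ge 1$ independent input distributions with true parameters $\theta^c=(\theta_1^c,\ldots,\theta_S^c)$. Design $i$ has expected performance $\mu_i(\theta)$, and its simulation variance at $\theta^c$ is $\sigma_i^2$. Let $b$ be the design with the largest $\mu_i(\theta^c)$. Each $\theta_s^c$ is estimated by an average of i.i.d. terms with covariance matrix $\Sigma_{D,s}$. For $i\ne b$, write $\delta_{bi}(\theta)=\mu_b(\theta)-\mu_i(\theta)$ and

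$$\delta_i=\delta_{bi}(\theta^c),\qquad g(i,s)=\partial_{\theta_s}\delta_{bi}(\theta^c)^\intercal\,\Sigma_{D,s}\,\partial_{\theta_s}\delta_{bi}(\theta^c)\ge0 .$$

Assumptions 1–3 of Wang and Zhou (2023) ensure that these constants are well defined and finite, which is all we need from them. We also use the following.

**Assumption 1** (Nondegenerate designs) The best design is unique, so that $\delta_i>0$ for $i\ne b$. Moreover, $\sigma_i>0$ for all $i$.

**Assumption 2** (Relevant inputs) Every input $s$ has $g(i,s)>0$ for at least one $i\ne b$.

The original proof uses both conditions. Assumption 1 is tacit there, and Assumption 2 is its Assumption 4 when the matrices $\Sigma_{D,s}$ are nonsingular. That proof divides by $\delta_i^2$ and $\sigma_i^2$, and it asserts that a zero entry in the allocation makes some variance infinite. For completeness, Section 3.1 also covers $\sigma_b=0$ and inputs that violate Assumption 2.

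### 2.1 Optimal Resource Allocation

Let $T_I>0$ and $T_S>0$ be the stage-wise budgets for input data collection and simulation, and let $c_s>0$ be the cost of one observation of input $s$. An *allocation* is a nonnegative real vector $x=(\bar n_1,\ldots,\bar n_S,\bar m_1,\ldots,\bar m_K)$ with

$$\sum_{s=1}^Sc_s\bar n_s=T_I,\qquad \sum_{i=1}^K\bar m_i=T_S .$$

We call a vector *positive* if all its entries are. The variance attached to the comparison of designs $b$ and $i$, denoted by $\tilde\sigma_{bi}^2$ in Wang and Zhou (2023), is

$$V_i(x)=\lambda_I\sum_{s=1}^S\frac{g(i,s)}{\bar n_s}+\lambda_S\left(\frac{\sigma_i^2}{\bar m_i}+\frac{\sigma_b^2}{\bar m_b}\right). \tag{1}$$

Terms with numerator zero are omitted, and a positive number divided by zero is $+\infty$. We allow any constants $\lambda_I,\lambda_S>0$. The moving-average estimator with drop rate $\eta\in[0,1)$ has $\lambda_S=1/(1-\eta)$ and $\lambda_I=2(1-\eta+\eta\ln\eta)/(1-\eta)^2$, where $0\ln0=0$. The latter is positive since $\ln(1/\eta)<1/\eta-1$ for $0<\eta<1$.

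A Gaussian approximation of the PCS leads to the problem

$$\max_{x\text{ an allocation}}\ G(x),\qquad G(x)=\min_{i\ne b}\frac{\delta_i^2}{V_i(x)} . \tag{2}$$

This is Problem (4) of Wang and Zhou (2023), with the auxiliary variable $z$ replaced by the *rate* $G(x)$. Under Assumptions 1 and 2, positive allocations have positive rate and all other allocations have rate zero.

**Theorem 1** Under Assumptions 1 and 2, Problem (2) has exactly one optimal allocation. It is positive, and it is the only positive allocation that satisfies

1. (**Local Balance**)
$$\frac{\delta_i^2}{V_i(x)}=\frac{\delta_j^2}{V_j(x)}\qquad\forall\, i,j\ne b \tag{3}$$

2. (**Global Balance**)
$$\bar m_b^2=\sigma_b^2\sum_{i\ne b}\frac{\bar m_i^2}{\sigma_i^2} \tag{4}$$

3. (**IU Balance**)
$$\frac1{c_s\bar n_s^2}\sum_{i\ne b}\frac{\bar m_i^2}{\sigma_i^2}\,g(i,s)=\frac1{c_{s'}\bar n_{s'}^2}\sum_{i\ne b}\frac{\bar m_i^2}{\sigma_i^2}\,g(i,s')\qquad\forall\, s,s'. \tag{5}$$

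**Remark 1.** Theorem 2 of Wang and Zhou (2023) states that an optimal solution satisfying (3)–(5) exists, and its proof argues that the equations are necessary and sufficient. Theorem 1 contains these assertions and adds uniqueness. Like the original, it concerns the deterministic problem (2) and does not depend on the accuracy of the Gaussian approximation.

**Remark 2.** The proof takes three facts for granted: the Cauchy–Schwarz inequality with its equality case, the existence of a maximum of a continuous function on a compact set, and the vanishing of the gradient at an unconstrained local minimum. These replace the concavity lemma, both directions of the KKT theorem, and the calculations with $K+1$ multipliers. The weights below play the role of dual variables, but no duality or minimax theorem is invoked.

**Proof.** *Step 1: Global Balance and IU Balance.* For weights $w=(w_i)_{i\ne b}\ge0$, use the abbreviations $w_b=\sum_{i\ne b}w_i$ and $a_s=\sum_{i\ne b}w_i\,g(i,s)$, and let

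$$\Phi(w)=\frac{\lambda_I}{T_I}\Big(\sum_{s=1}^S\sqrt{c_sa_s}\Big)^2+\frac{\lambda_S}{T_S}\Big(\sum_{i=1}^K\sigma_i\sqrt{w_i}\Big)^2 .$$

Suppose $w$ is positive, so that every $a_s>0$ by Assumption 2. For every positive allocation $x$, the Cauchy–Schwarz inequality, applied once with each budget, gives

$$\sum_{i\ne b}w_iV_i(x)=\lambda_I\sum_{s=1}^S\frac{a_s}{\bar n_s}+\lambda_S\sum_{i=1}^K\frac{w_i\sigma_i^2}{\bar m_i}\ \ge\ \Phi(w). \tag{6}$$

Equality holds for exactly one allocation $x(w)$, which is determined by the two budgets and

$$c_s\bar n_s^2\propto a_s\quad(1\le s\le S),\qquad \bar m_i^2/\sigma_i^2\propto w_i\quad(1\le i\le K).$$

By the definitions of $w_b$ and $a_s$, the allocation $x(w)$ satisfies (4) and (5). Conversely, a positive allocation that satisfies (4) and (5) equals $x(w)$ for $w_i=\bar m_i^2/\sigma_i^2$.

*Step 2: Local Balance.* Let $w^*$ maximize the continuous function $\Phi$ on the compact simplex $\{w\ge0:\sum_{i\ne b}w_i\delta_i^2=1\}$, and put $r=\Phi(w^*)>0$. Since $\Phi(tw)=t\Phi(w)$ for $t\ge0$,

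$$r\sum_{i\ne b}w_i\delta_i^2\ \ge\ \Phi(w)\quad\text{for all }w\ge0,\qquad\text{with equality at }w^*. \tag{7}$$

The vector $w^*$ is positive. Otherwise, pick $j,k\ne b$ with $w_j^*=0<w_k^*$, and raise $w_j^*$ to $\varepsilon$. The left side of (7) grows by $r\delta_j^2\varepsilon$. When the squares in $\Phi$ are expanded, no term decreases, and one cross term grows by $2(\lambda_S/T_S)\sigma_j\sigma_k\sqrt{w_k^*\varepsilon}$. This contradicts (7) for small $\varepsilon>0$.

Set $x^*=x(w^*)$. By (6) and (7), the two linear functions

$$w\mapsto\sum_{i\ne b}w_iV_i(x^*)\qquad\text{and}\qquad w\mapsto r\sum_{i\ne b}w_i\delta_i^2$$

lie above $\Phi$ on the open positive orthant and touch it at $w^*$. There $\Phi$ is differentiable, because every radicand is positive. Both linear functions therefore have gradient $\nabla\Phi(w^*)$, so $V_i(x^*)=r\delta_i^2$ for all $i\ne b$. Thus $x^*$ satisfies (3) as well as (4) and (5).

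*Step 3: Optimality.* Let $x$ be any positive allocation that satisfies (3)–(5), and write $x=x(w)$ as in Step 1. For any other positive allocation $x'$, inequality (6) is strict, so $V_i(x')>V_i(x)$ for some $i\ne b$. By (3),

$$G(x')\le\frac{\delta_i^2}{V_i(x')}<\frac{\delta_i^2}{V_i(x)}=G(x).$$

Allocations with a zero entry have rate zero. Hence $x$ is the unique optimal allocation. Step 2 shows that such an $x$ exists, which completes the proof. □

## 3 EXTENSIONS

The proof of Theorem 1 does not use this section. We record two variations that follow from the same argument.

### 3.1 Vanishing Variances

If some inputs satisfy the condition of Assumption 2 and others do not, no positive allocation satisfies (5) as written, since one side can be zero while the other is positive. Clearing the denominators removes this obstacle.

**Proposition 1** Suppose only that $\delta_i>0$ and $\sigma_i>0$ for $i\ne b$, and read (5) with both sides multiplied by $\bar n_s^2\bar n_{s'}^2$. Then Problem (2) has an optimal allocation that satisfies (3)–(5). Every allocation of positive rate that satisfies them is optimal.

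**Proof.** Call $\bar n_s$ *idle* if $g(i,s)=0$ for all $i\ne b$, and call $\bar m_b$ idle if $\sigma_b=0$. Idle variables do not affect (1). If every $\bar n_s$ is idle, then (5) is automatic, and we delete the input variables, their budget, and the first term of $\Phi$.

Any remaining idle variable can pass its share to a non-idle variable under the same budget without lowering the rate. It therefore suffices to maximize over allocations in which these idle variables are zero. For an allocation of positive rate, the equations in (4) and (5) that involve them hold exactly when they are zero. Steps 1–3 now apply to the non-idle variables, with the identically zero summands in $\Phi$ omitted. □

### 3.2 Several Input Budgets

Following the budget structure of Wang and Zhou (2025), partition the inputs into nonempty groups $\mathcal S_1,\ldots,\mathcal S_J$ with budgets $U_1,\ldots,U_J>0$. Replace the input constraint by $\sum_{s\in\mathcal S_j}c_s\bar n_s=U_j$ for $j=1,\ldots,J$. We keep the joint objective (2) and unit simulation costs.

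**Proposition 2** Under Assumptions 1 and 2, Theorem 1 holds for these constraints, with (5) required only when $s$ and $s'$ belong to the same group.

**Proof.** Replace the first term of $\Phi$ by

$$\sum_{j=1}^J\frac{\lambda_I}{U_j}\Big(\sum_{s\in\mathcal S_j}\sqrt{c_sa_s}\Big)^2 .$$

Applying the Cauchy–Schwarz inequality once with each budget gives (6). The equality condition $c_s\bar n_s^2\propto a_s$ now holds within each group. Steps 2 and 3 are unchanged. □
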